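# Less Work, Exact Certificate: Unlearning Linear Regression at the Cost of One Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlearning certificate compares two executions that share a retain set $R$, so its noise may depend on $R$. Heinzler, Malihi and Sanyal used this freedom to add less noise, and asked what it costs in time and side information. We show that it also makes unlearning faster.

For linear regression with $n$ records in dimension $d$, the Newton update costs order $d^2$ per deletion. We give an exact ($\varepsilon=\delta=0$) algorithm that deletes all $n$ records one at a time, releasing a model after each, in total time $\tilde O(nd^{\omega-1})$, where $\omega<2.372$. Up to logarithms, this is the cost of forming and solving the normal equations once. The noise does not accumulate over deletions, and without a regulariser it adapts to the retained curvature. For adaptive requests, a variant reproduces the joint law of independent retraining in amortised time $\tilde O(d^{\omega-1/2})$.

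We also maintain the retained curvature and a near-optimal model in total time $\tilde O(\mathrm{nnz}+d^{\omega+1})$. Finally, $\tilde\Theta(md)$ bits of side information are necessary and sufficient to estimate that curvature after $m\le d/2$ deletions.

## 1 Introduction

Certified unlearning asks for a model that is distributed as if the deleted records had never been used [1, 2, 3]. Retraining always achieves this, so the central issue is cost. Even for linear regression, the standard method is expensive. One Newton step, implemented by the Sherman–Morrison formula, takes order $d^2$ operations to remove a record with $d$ entries.

Heinzler, Malihi and Sanyal [4] observed that unlearning and retraining share the retain set $R$, and calibrated noise to a *retain sensitivity* at $R$. For empirical risk minimisation, this replaces the regulariser by the retained curvature $\lambda_R$. Their passive mechanism avoids the Newton step, but its noise grows linearly with the number $m$ of deletions. They leave open how to obtain $\lambda_R$ efficiently, and from how little side information. This suggests a broader question:

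> *Can noise that depends on $R$ make an entire sequence of deletions as cheap as training once?*

For linear regression, it can. A record that is fitted with zero residual has no influence on the model. We perturb the labels with Gaussian noise and then *steer* the perturbation so that the deleted records have zero residual. Steering leaves the law of the noise on $R$ unchanged. It requires only a short solution of an underdetermined linear system, which is well conditioned in a suitable basis whatever the data are.

**Contributions.** There are three, of which the first is the main result.

- In Sections 2 and 3 we obtain exact unlearning in amortised time $\tilde O(d^{\omega-1})$, without reading the retained records. For adaptive requests the time is $\tilde O(d^{\omega-1/2})$, which is still subquadratic.
- In Section 4.1 we maintain $\lambda_R$ and a near-optimal model to constant relative error. The total time is nearly linear in the input size, plus $\tilde O(d^{\omega+1})$. This also gives an algorithm for deletion-only dynamic least squares.
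- In Section 4.2 we determine, up to logarithms, the side information needed to estimate the retained spectrum.

The table compares methods for unregularised least squares with bounded labels. Here $L$ is the Lipschitz constant and $c_{\varepsilon,\delta}=\sqrt{2\log(1.25/\delta)}/\varepsilon$.

| Method | Certificate | Amortised time | Squared distance to the least-squares solution on $R$ |
|---|---|---|---|
| Newton update | exact | $O(d^2)$ | $0$ |
| Passive [4] | $(\varepsilon,\delta)$ | $O(d)$, given $\lambda_R$ | $d\,(c_{\varepsilon,\delta}mL/\lvert R\rvert\lambda_R)^2$ |
| Corollary 3.3 | exact | $\tilde O(d^{\omega-1})$ | $d/(\lvert R\rvert\lambda_R)$ |
| Corollary 3.3 | adaptively exact | $\tilde O(d^{\omega-1/2})$ | $d/(\lvert R\rvert\lambda_R)$ |

### 1.1 Related work

Exact unlearning for ridge regression usually updates sufficient statistics in at least quadratic time [1, 5]. Dynamic matrix inversion [6] on the $n\times n$ kernel matrix is subquadratic when $n$ is close to $d$. Ullah et al. [7] obtain exactness by coupling, and retrain when the coupling fails. We know of no earlier exact method that attains our accuracy in time $\tilde O(d^{\omega-1})$ for all $n$. Adaptive requests were studied by Gupta et al. [8].

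The zero-residual observation is classical, and Izzo et al. [9] use it for fast approximate deletion. Combining Gaussian samples with unit-norm coefficients to meet linear constraints is known in geostatistics as random mixing [10]. Our hierarchy of batches resembles relaxed online elimination [11]. The new point is that these ideas can be combined so that the algorithm's approximation error is exactly the noise of the certificate.

Jiang, Peng and Weinstein [12] show, under the OMv conjecture, that approximate least squares with both insertions and deletions needs time $d^{2-o(1)}$ per update. For adaptive insertions they obtain total time $\tilde O(\mathrm{nnz}+d^5)$. They do not treat deletions alone. Our algorithm for that case adapts the recursive sampler of Kapralov et al. [13] and the determinant potential of Cohen, Musco and Pachocki [14]. Lu et al. [15] also exploit the fact that unsampled records are free to delete. The space complexity of unlearning is studied for realisability testing in [16].

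## 2 Steered Noise

### 2.1 Preliminaries and Background

The dataset $S$ has records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, with $n\ge d\ge2$. A request supplies a record and its identifier $i$. The bound $n$ and all algorithmic parameters are public, and the reference run uses the same values.

Write $A_R=X_R^\top X_R$ and $\lambda_R=\lambda_{\min}(A_R)/|R|$. Requests $i_1,i_2,\dots$ arrive online, and $R_t=S\setminus\{i_1,\dots,i_t\}$. The algorithm releases $w^{(0)}$ after training and $w^{(t)}$ after request $t$.

**Definition 2.1.** Let $\mathcal P_R$ be the law of the model released by training on $R$.

- The algorithm is *exact* if $w^{(t)}\sim\mathcal P_{R_t}$ for every fixed order and every $t$. This is $(\varepsilon,\delta)$-unlearning [3, 4] with $\varepsilon=\delta=0$.
- It is *adaptively exact* if, even when requests depend on earlier releases, $w^{(t)}$ has conditional law $\mathcal P_{R_t}$ given those releases and $i_1,\dots,i_t$.

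We count exact real operations, including square roots and random draws. Fix $\omega\in(2,3]$ such that $N\times N$ matrices can be multiplied in time $O(N^\omega)$. One may take $\omega<2.372$ [17]. Inverses, column bases, and QR and Cholesky factorisations have the same cost [18]. The notation $\tilde O$ hides powers of the logarithms of all parameters.

**Fact 1.** For a standard Gaussian $b\times k$ matrix with $b\le k$, we have $\Pr[\sigma_{\min}<\sqrt k-\sqrt b-x]\le e^{-x^2/2}$ [19]. Also $\Pr[\chi_b^2>x]\le2^{b/2}e^{-x/4}$.

### 2.2 Deletions as Linear Equations

Fix a ridge parameter $\Lambda>0$. Let $w_R$ minimise
$$F_R(w)=\|X_Rw-y_R\|^2+\Lambda\|w\|^2.$$
With $K_R=X_RX_R^\top+\Lambda I$,
$$w_R=X_R^\top K_R^{-1}y_R,\qquad V_R:=y_R^\top K_R^{-1}y_R=F_R(w_R)/\Lambda.$$
For a noise level $\sigma>0$, our target law is
$$\mathcal P_R=\mathcal N\!\left(w_R,\ \sigma^2A_R(A_R+\Lambda I)^{-1}\right).\tag{1}$$
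Its covariance depends on $R$ and is at most $\sigma^2I$.

Draw standard Gaussian matrices $G\in\mathbb R^{n\times k}$ and $G'\in\mathbb R^{d\times k}$, and set
$$\zeta=\sqrt\Lambda\,G+XG'.$$
The columns of $\zeta$ are independent with law $\mathcal N(0,K_S)$. For $q\in\mathbb R^k$, training on $R_t$ with labels $y+\zeta q$ gives the dual and primal solutions
$$\alpha_t(q)=K_{R_t}^{-1}(y+\zeta q)_{R_t},\qquad w_t(q)=X^\top\alpha_t(q).$$
Here and below, vectors indexed by a subset of $[n]$ are padded with zeros. The residual of record $i\in R_t$ is $\Lambda\alpha_t(q)_i$.

For the analysis only, extend the order to all $n$ records and define
$$h_t=\frac{K_{R_{t-1}}^{-1}e_{i_t}}{\sqrt{(K_{R_{t-1}}^{-1})_{i_ti_t}}},\qquad a_t=h_t^\top y,\qquad\gamma_t=\zeta^\top h_t.$$

**Lemma 2.2.**

(a) The vector $K_Sh_t$ vanishes on $R_t$, and $h_s^\top K_Sh_t=\mathbf 1\{s=t\}$.

(b) We have $\alpha_t(q)=\sum_{r>t}(a_r+\langle\gamma_r,q\rangle)h_r$ and $V_{R_t}=\sum_{r>t}a_r^2$.

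(c) For $s<t$, the functions $\alpha_s(q)_{i_r}$, $s<r\le t$, are obtained from the functions $a_r+\langle\gamma_r,q\rangle$, $s<r\le t$, by an invertible lower-triangular matrix that depends only on the data and the order. If they all vanish at $q$, then $w_s(q)=w_t(q)$.

*Proof.* On $R_{t-1}$, the vector $K_Sh_t$ is a multiple of $e_{i_t}$, so it vanishes on $R_t$. Every later $h_r$ is supported on $R_t$. Together with the normalisation, this proves (a).

Thus $h_{t+1},\dots,h_n$ form a $K_{R_t}$-orthonormal basis, and $K_{R_t}^{-1}=\sum_{r>t}h_rh_r^\top$. This gives (b).

Finally, $(h_{r'})_{i_r}$ is zero for $r'>r$ and nonzero for $r'=r$. So (c) follows from (b). ∎

### 2.3 Unlearning by Steering

**Theorem 2.3 (Sufficiency).** Fix the order. Let $s\le t$ and $q$ be functions of $\gamma_1,\dots,\gamma_t$. If $\|q\|=\sigma$ and $\alpha_s(q)$ vanishes at $i_{s+1},\dots,i_t$, then $w_s(q)\sim\mathcal P_{R_t}$.

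*Proof.* By Lemma 2.2(a), the $\gamma_r$ are independent standard Gaussian vectors. Conditionally on the first $t$, the numbers $\langle\gamma_r,q\rangle$, $r>t$, are independent $\mathcal N(0,\sigma^2)$. By (b) and (c), $w_s(q)=w_t(q)$ is Gaussian with mean $w_{R_t}$ and covariance $\sigma^2X_{R_t}^\top K_{R_t}^{-1}X_{R_t}$. This is (1). ∎

An outdated map $w_s(\cdot)$ therefore still yields an exact certificate, provided that we evaluate it at a suitable point.

## 3 Exact Unlearning Algorithms

### 3.1 Fixed Deletion Orders

For the first $T$ deletions, put
$$\tau=T+\frac{V_S-V_{R_T}}{\sigma^2}.$$

**Theorem 3.1.** For all $\Lambda,\sigma>0$ and $\beta\in(0,1)$, there is an exact algorithm with law (1) on every dataset. Training takes time $\tilde O(nd^{\omega-1})$. For every fixed order, with probability at least $1-\beta$, the first $T$ deletions take total time
$$\tilde O\!\left(\tau\,d\,\min\{d,\tau\}^{\omega-2}\right).$$
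After training, the algorithm uses only the requests, the random table $G$, and $\tilde O(d^2)$ stored numbers.

*Proof sketch.* We keep nested affine spaces of solutions, of dimensions $\tilde O(2^j)$. Each absorbs up to $2^j$ new equations from the space above it. By Lemma 2.2, those equations are equivalent to standard Gaussian ones, so they have a short solution. Appendix A gives the algorithm and proof. ∎

The expected excess objective under (1) is $\sigma^2\operatorname{tr}A_R$. Suppose that $|y_i|\le1$, $\|x_i\|\le B$ and $\Lambda=n\lambda$, and take $\sigma^2=1/(\rho\Lambda)$ with $\rho\ge1$. Since $V_S\le n/\Lambda$, all $n$ deletions take time $\tilde O(\rho nd^{\omega-1})$. The expected excess objective per retained record is at most
$$\frac{B^2}{\rho\,n\lambda}$$
at every step. This is the usual $B^2/(n\lambda)$ generalisation scale divided by $\rho$.

Lemma 2.2 also gives $\|w_S-w_R\|^2\le V_S-V_R$, the analogue of the SVM retain-sensitivity bound in [4]. In that paper such a bound determines the noise. Here it determines only the running time, and every $\sigma$ gives an exact certificate.

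### 3.2 Adaptive Requests

**Theorem 3.2.** There is an adaptively exact algorithm with law (1) and with the training time and storage of Theorem 3.1. Against any adaptive strategy, with probability at least $1-\beta$, the first $T$ deletions take total time $\tilde O(\tau\,d^{\omega-1/2})$.

*Proof sketch.* We require each steering vector to be orthogonal to the earlier ones, so each release uses fresh noise. This uses up $\zeta$. However, the algorithm never observes the part of $G_R$ orthogonal to the columns of $X_R$, which lets it renew $\zeta_R$ without reading $R$. See Appendix B. ∎

The whole interaction is thus distributed as if we had retrained, with fresh randomness, after every request.

### 3.3 Removing the Regulariser

**Corollary 3.3.** Suppose that $|y_i|\le1$ and $\|X\|^2\le\kappa$, with $\kappa\ge2$, and let $\rho\ge1$. There is an exact algorithm whose total time for training and all deletions is $\tilde O(\rho nd^{\omega-1})$ with probability at least $1-\beta$. Whenever $\lambda_{\min}(A_R)\ge1/\kappa$, its release $w$ at $R$ satisfies, with probability at least $1-\beta$,
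$$\|w-A_R^{-1}X_R^\top y_R\|^2\le\frac{d}{\rho\,|R|\,\lambda_R}.$$
The same holds with adaptive exactness in time $\tilde O(\rho nd^{\omega-1/2})$.

*Proof sketch.* Extrapolate several ridge solutions to $\Lambda=0$, and select a scale by comparing the results. The algorithm never computes $\lambda_R$. See Appendix C. ∎

## 4 Computing the Retained Curvature

In this section we approximate a Gram matrix plus $I$. Costs depend only polylogarithmically on the norm bound $\kappa\ge2$, so rescaling the data makes the added identity polynomially small.

### 4.1 Input-Sparsity Time

Let $Z$ have nonzero rows $z_i\in\mathbb R^d$, and write $\mathrm{nnz}(Z)$ for its number of nonzero entries. For regression take $z_i=(x_i,y_i)$, increasing the dimension by one.

**Theorem 4.1.** Let $\|Z\|^2\le\kappa$, $\eta\in(0,1/2]$ and $\delta\in(0,1)$. There are matrices $M_R$, determined by the records in $R$ and a data-independent seed, and an algorithm with access to the records, with the following properties.

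Training on $R$ returns $M_R$. For every fixed order, with probability at least $1-\delta$, the algorithm holds $M_R$ at every $R=R_t$, and
$$(1-\eta)(Z_R^\top Z_R+I)\preceq M_R\preceq(1+\eta)(Z_R^\top Z_R+I).$$
In expectation, the matrix changes $\tilde O(d/\eta^2)$ times, and training and all deletions take time $\tilde O(\mathrm{nnz}(Z)+d^{\omega+1}/\eta^4)$.

*Proof sketch.* Sample rows in stages, with probabilities computed from the previous stage's sample. Deleting an unsampled row then changes nothing. A determinant potential bounds the number of other deletions, and linear sketches locate replacement rows. See Appendix D. ∎

Every function of $M_R$ inherits $(0,\delta)$-unlearning. This includes estimates of the curvature and smoothness used in [4], and a near-optimal regression model. If no certificate is required, we can also allow adaptive deletions.

**Corollary 4.2.** Suppose that $I\preceq Z_R^\top Z_R\preceq\kappa I$ throughout. With probability at least $1-\beta$, a $(1+\eta)$-approximate least-squares solution can be maintained under adaptive row deletions in total time $\tilde O(\mathrm{nnz}(Z)+d^{\omega+1})\cdot\mathrm{poly}(1/\eta)$.

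### 4.2 Side Information

**Theorem 4.3.** Let $\|X\|^2\le\kappa$, $1\le m\le d/2$ and $\eta\in(0,1)$.

(a) There is a summary of $\tilde O(md/\eta^3)$ bits from which, given any request $U\subseteq S$ with $|U|\le m$, every eigenvalue of $A_{S\setminus U}+I$ can be estimated within a factor $e^{\pm\eta}$.

(b) Estimating the smallest eigenvalue within a factor $2$ requires $\Omega(md)$ bits. This holds even for $n=d+m$, $\kappa=\mathrm{poly}(d)$, and success probability $2/3$ per request.

*Proof sketch.* Round the spectrum of the kernel matrix and reduce each eigenspace to dimension $\tilde O(m/\eta^2)$. For the lower bound, encode $m(d-m)$ bits in whether the retained matrix is singular. See Appendix E. ∎

These estimates depend on $S$ as well as on $R$. Lemma E.1 shows that they still give a certificate once the noise scale is randomised.

## 5 Discussion and Conclusion

Retain-dependent noise can absorb the error of a fast algorithm while leaving the certificate exact. For linear regression, this reduces the cost of all deletions together to that of one solution by the normal equations.

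The results have limits. The certificates of Section 3 cover the released models, as in [4], and not the internal state. For long deletion sequences, the gains in that section rely on fast matrix multiplication and exact arithmetic, and we make no claim about practical speed. We also do not match the best static approximate solvers, which take time $\tilde O(\mathrm{nnz}+d^\omega)$. Whether exact unlearning can reach that bound, and whether steering extends beyond the squared loss, remain open.

## A Appendix: Fixed Deletion Orders

Let $\ell=\lceil C\log(n/\beta)\rceil$ for a large constant $C$, and set
$$J=\lceil\log_2d\rceil,\qquad k_j=64\ell J\,2^j,\qquad k=k_J,\qquad\theta_j=\sigma^2/J.$$
Level $j\in\{0,\dots,J\}$ holds a time $s_j$ and a *frame* $q_j+\operatorname{range}N_j$. Here $N_j\in\mathbb R^{k\times k_j}$ has orthonormal columns and $N_j^\top q_j=0$. The *equation of time $r$* is $\alpha_{s_J}(q)_{i_r}=0$.

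A *restart* at time $t$ brings the sums $A_R$, $X_R^\top y_R$ and $X_R^\top G_R$ up to date by subtracting the pending deletions. It then sets $s_J=t$, $q_J=0$ and $N_J=I$. Training computes these sums, restarts at $t=0$, and runs steps 3 and 4 below with $j=J$.

**Algorithm 1 (on request $i_t$).**

1. For $j=0,\dots,J-1$, make the following *attempt*, stopping at the first success.
   - Fail if $t-s_{j+1}>2^j$.
   - Substitute $q=q_{j+1}+N_{j+1}u$ into the equations of times $(s_{j+1},t]$, obtaining a system $Eu=f$.
   - Fail unless $E$ has full row rank and the minimum-norm solution satisfies $\|u^*\|^2\le\theta_j$.
   - Compute from $E$, by a fixed rule, a matrix $O$ with $k_j$ orthonormal columns in $\ker E$. Set $q_j=q_{j+1}+N_{j+1}u^*$, $N_j=N_{j+1}O$ and $s_j=t$.
2. If every attempt failed, restart and put $j=J$.
3. For every $j'<j$, set $s_{j'}=t$ and $q_{j'}=q_j$, and let $N_{j'}$ be the first $k_{j'}$ columns of $N_j$.
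4. Set $q^{(t)}=q_0+\sqrt{\sigma^2-\|q_0\|^2}\,N_0e_1$ and release $w_{s_J}(q^{(t)})$.

*Proof of Theorem 3.1.*

**Exactness.** The kernel in step 1 has dimension at least $k_{j+1}-2^j\ge k_j$. Since $u^*\perp\ker E$, a success preserves $N_j^\top q_j=0$. It also gives $\|q_j\|^2=\|q_{j+1}\|^2+\|u^*\|^2$. By induction:

- the frames are nested;
- every point of frame $j$ solves the equations of times $(s_J,s_j]$;
- $\|q_j\|^2\le\sum_{j\le j'<J}\theta_{j'}$;
- $0\le s_j-s_{j+1}\le2^j$.

Hence $q^{(t)}$ is well defined, has norm $\sigma$, and solves the equations of times $(s_J,t]$. By Lemma 2.2(c) and induction, all systems, frames and decisions up to time $t$ are functions of $\gamma_1,\dots,\gamma_t$. This includes the decisions to restart, so reusing $\zeta$ after a restart is harmless. Theorem 2.3 now applies. Its case $t=0$ shows that training has law (1) as well.

**Cost of an attempt.** With each frame we store the matrix of the affine map
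$$u\mapsto\bigl(q,\ w_{s_J}(q),\ G'q\bigr),\qquad q=q_j+N_ju.$$
It has $\tilde O(d)$ rows and $k_j+1$ columns. For a requested record $i$,
$$\Lambda\alpha_{s_J}(q)_i=y_i+\sqrt\Lambda\,G_iq+x_i^\top\bigl(G'q-w_{s_J}(q)\bigr).$$
Forming $(E,f)$ and updating the stored maps are therefore matrix products with one dimension $\tilde O(d)$ and two dimensions $\tilde O(2^j)$. Together with the factorisation of $E$ and steps 3 and 4, an attempt costs $\tilde O(d\,2^{j(\omega-1)})$.

A restart has at most $2^J$ pending deletions. With $R=R_t$, it computes
$$w_t(q)=(A_R+\Lambda I)^{-1}\bigl(X_R^\top y_R+\sqrt\Lambda X_R^\top G_Rq+A_RG'q\bigr)$$
in time $\tilde O(d^\omega)$. We count it as an attempt at level $J$. Forming the initial sums takes time $\tilde O(nd^{\omega-1})$.

**Number of attempts.** Fix $j<J$, a time $s$, and $b\le2^j$. Let $(\bar q,N)$ be frame $j+1$ at the end of step $s$. It is independent of $\gamma_{s+1},\dots,\gamma_{s+b}$. Let $\Gamma$ have rows $\gamma_r^\top N$ for $s<r\le s+b$. Since $k_{j+1}\ge128\ell b$, Fact 1 shows that each of
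$$\Gamma\Gamma^\top\succeq\tfrac12k_{j+1}I,\qquad\sum_{s<r\le s+b}\langle\gamma_r,\bar q\rangle^2\le\ell b\sigma^2\tag{2}$$
fails with probability at most $(2e^{-\ell/4})^b$. By a union bound, (2) holds for all $(j,s,b)$ with probability at least $1-\beta$. Assume this event.

Consider an attempt at level $j$ on an interval $(s,t]$, where $s=s_{j+1}$, and suppose that
$$\sum_{s<r\le t}(1+a_r^2/\sigma^2)\le2^j.\tag{3}$$
The earlier equations hold identically on frame $j+1$. By Lemma 2.2(c), the system $Eu=f$ is therefore equivalent to $\Gamma u=-e$, where $e_r=a_r+\langle\gamma_r,\bar q\rangle$. By (2) and (3),
$$\|e\|^2\le4\ell\,2^j\sigma^2.\tag{4}$$
Thus $\|u^*\|^2\le2\|e\|^2/k_{j+1}\le\theta_j$, and the attempt succeeds.

A failure at level $j$ causes $s_{j+1}$ to be reset to $t$. The failed intervals at that level are therefore disjoint, and each violates (3). By Lemma 2.2(b), $\sum_{r\le T}(1+a_r^2/\sigma^2)=\tau$, so there are at most $\tau/2^j$ of them.

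Level $j$ is consequently attempted at most $2\tau/2^j$ times, and only if $2^j\le2\min\{d,\tau\}$. Summing the costs over $j$ proves the theorem. ∎

## B Appendix: Adaptive Requests

We change Algorithm 1 in three ways.

1. Take $J=\lceil\log_4d\rceil$, $k_j=64\ell\,4^j$ and $\theta_j=\sigma^22^{-j-3}$.
2. Give time $r$ a second equation, $\langle q^{(r-1)},q\rangle=0$.
3. At each restart, with current retain set $R$, find $W$ such that the columns of $X_RW$ are an orthonormal basis of $\operatorname{range}X_R$. Draw fresh standard Gaussian matrices $G^{(1)},G^{(2)}$ and replace $G'$ by
$$\sqrt\Lambda\,W\bigl(G^{(1)}-W^\top X_R^\top G_R\bigr)+G^{(2)}.$$

The matrix $W$ is computed in time $O(d^\omega)$ from the Cholesky factor of a maximal nonsingular principal submatrix of $A_R$. The four invariants of Appendix A still hold, since $k_{j+1}-2\cdot2^j\ge k_j$.

A *phase* runs from one restart until the next, and the $\gamma_r$ are defined from that phase's $\zeta$. Within a phase, the released vectors $q^{(r)}$ are orthogonal.

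Fix the requester's coins. The *view* consists of $X^\top G$, the rows $G_i$ of the records deleted so far, and all other random draws made so far. It determines all past requests, decisions and releases.

**Lemma B.1 (Renewal).** Given the view just before a restart, the new $\zeta_R$ has independent $\mathcal N(0,K_R)$ columns.

*Proof.* The view involves $G$ only through measurements $v^\top G$, where each $v$ is determined by earlier observations. By induction on these measurements, the component of $G$ orthogonal to their span remains conditionally standard Gaussian. That orthogonal complement consists of the vectors supported on $R$ and annihilated by $X_R^\top$.

Let $H=X_RWW^\top X_R^\top$. The new matrix is
$$\zeta_R=\sqrt\Lambda\,\bigl[(I-H)G_R+X_RWG^{(1)}\bigr]+X_RG^{(2)}.$$
The bracket is conditionally standard Gaussian and is independent of $G^{(2)}$. ∎

*Proof of Theorem 3.2.*

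**Exactness.** Lemma B.1 gives the correct conditional law for a release made at a restart. For the other releases, condition on the view just before the phase began.

Let $\mathcal F_t$ be generated by the vectors $\gamma_r$ and $\zeta_{R_r}q^{(r)}$ of this phase up to time $t$. Let $P_t$ project onto the orthogonal complement of these $q^{(r)}$. We claim that, given $\mathcal F_t$, the matrix $\zeta_{R_t}P_t$ is *fresh*: it is distributed as $\zeta'P_t$, where $\zeta'$ has independent $\mathcal N(0,K_{R_t})$ columns.

At the restart this follows from Lemma B.1. Assume it at time $t-1$. Then $i_t$, $h_t$ and $(I-P_{t-1})\gamma_t$ are $\mathcal F_{t-1}$-measurable. Since $K_Sh_t$ vanishes on $R_t$, the vector $P_{t-1}\gamma_t$ is conditionally independent of $\zeta_{R_t}P_{t-1}$. Hence
$$\zeta_{R_t}P_{t-1}\text{ is fresh given }(\mathcal F_{t-1},\gamma_t).\tag{5}$$
The same information determines whether the algorithm restarts. If it does not, it also determines $q^{(t)}$, which lies in $\operatorname{range}P_{t-1}$ and has norm $\sigma$.

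Thus $\zeta_{R_t}q^{(t)}$ is conditionally $\mathcal N(0,\sigma^2K_{R_t})$ and independent of $\zeta_{R_t}P_t$. This proves the claim. By Lemma 2.2(c) the release equals $w_t(q^{(t)})$, so its conditional law is $\mathcal P_{R_t}$. In both cases, the conditioning determines all earlier releases and which case occurs. Averaging proves adaptive exactness.

**A good event.** Suppose that a frame $(\bar q,N)$ is built at time $s$. It is orthogonal to the earlier steering vectors of the phase. By (5), or by Lemma B.1 at a restart, $\zeta_{R_s}$ is fresh on its linear span.

For each *fixed* continuation of $b$ requests, each inequality in (2) therefore fails with probability at most $(2e^{-\ell/4})^b$. The same holds, for each release time $r'$, for
$$\sum_{r'<r\le r'+b}\langle\gamma_r,q^{(r')}\rangle^2\le\ell b\sigma^2.\tag{6}$$
There are at most $n^b$ continuations. For large $C$, a union bound gives (2) and (6) for all levels, times and continuations with probability at least $1-\beta$. Assume this event.

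**Number of attempts.** Consider an attempt at level $j$ satisfying (3), and put $b=t-s\le2^j$. The norm invariant gives $\|\bar q\|^2\le\theta_j$. For $s\le r<t$, write $q^{(r)}=\bar q+Nu_r$. The system is equivalent to
$$\frac{\Gamma u}{\sqrt{k_{j+1}}}=-\frac e{\sqrt{k_{j+1}}},\qquad\frac{\langle u_r,u\rangle}\sigma=-\frac{\|\bar q\|^2}\sigma\quad(s\le r<t).$$

We bound its row Gram matrix from below. The first diagonal block is at least $I/2$ by (2). By orthogonality of the $q^{(r)}$, the second equals $I-\sigma^{-2}\|\bar q\|^2\mathbf 1\mathbf 1^\top\succeq I/2$.

The off-diagonal block has entries $\langle\gamma_r,q^{(r')}-\bar q\rangle/(\sigma\sqrt{k_{j+1}})$. For $r\le r'$ we have $\langle\gamma_r,q^{(r')}\rangle=-a_r$. So (2), (3) and (6) give, for each $r'$,
$$\sum_{s<r\le t}\langle\gamma_r,q^{(r')}-\bar q\rangle^2\le6\ell\,2^j\sigma^2.$$
The squared Frobenius norm of this block is at most $6\ell4^j/k_{j+1}<1/16$. The whole Gram matrix is therefore at least $I/4$.

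By (4), the right-hand side has squared norm at most
$$\frac{4\ell\,2^j\sigma^2}{k_{j+1}}+\frac{2^j\theta_j^2}{\sigma^2}=\frac{\theta_j}4.$$
Hence $\|u^*\|^2\le\theta_j$, and the attempt succeeds.

As before, level $j$ is attempted at most $2\tau/2^j$ times. Each attempt now costs $\tilde O(d\,4^{j(\omega-1)})$. Since $2^J=O(\sqrt d)$, the total is $\tilde O(\tau d^{\omega-1/2})$. ∎

## C Appendix: Removing the Regulariser

*Proof of Corollary 3.3.* We use Richardson extrapolation and Lepski's selection rule. Put $\nu=\lceil\log_2(10\sqrt{\rho n})\rceil$ and $w^*=A_R^{-1}X_R^\top y_R$.

For each power of two $\mu\in[1/(2\kappa),\kappa]$, let $\Delta_\mu=\frac15\sqrt{d/(\rho\mu)}$. Run $\nu$ independent copies of the algorithm with ridge parameters $\Lambda_j=\mu j^2/\nu^2$, $1\le j\le\nu$, and a common noise level $\sigma_\mu$. Combine their releases into $\hat w_\mu$ using the Lagrange weights at zero,
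$$c_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2},\qquad|c_j|=\frac{2(\nu!)^2}{(\nu-j)!(\nu+j)!}\le2.$$

For $a>0$, let $p$ be the polynomial of degree less than $\nu$ that interpolates $1/(a+x)$ at the $\Lambda_j$. Comparing roots and the value at $x=-a$ gives
$$1-(a+x)p(x)=\prod_j\frac{\Lambda_j-x}{\Lambda_j+a}.$$
For $a\ge\mu$, it follows that $|1-a\sum_jc_j/(a+\Lambda_j)|\le2^{-\nu}$. Applying this to the eigenvalues of $A_R$, whenever $\mu\le\lambda_{\min}(A_R)$ we obtain
$$\|\mathbb E\hat w_\mu-w^*\|\le2^{-\nu}\|w^*\|\le2^{-\nu}\sqrt{n/\mu}\le\Delta_\mu/2.$$

The covariance of $\hat w_\mu$ is at most $4\nu\sigma_\mu^2I$. Choose $\sigma_\mu^{-2}$ to be $\rho\mu$ times a sufficiently large polylogarithm. With probability at least $1-\beta$, the noise in every $\hat w_\mu$ then has norm at most $\Delta_\mu/2$. Each copy has $V_S\le n\nu^2/\mu$, so $\tau=\tilde O(\rho n)$.

Release $\hat w_\mu$ for the largest $\mu$ such that $\|\hat w_\mu-\hat w_{\mu'}\|\le2\Delta_{\mu'}$ for all $\mu'\le\mu$. The largest grid point $\mu^*\le\lambda_{\min}(A_R)$ passes this test, so the error is at most $3\Delta_{\mu^*}$. Since $\mu^*\ge\lambda_{\min}(A_R)/2$, the stated bound follows.

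The release is a fixed function of independent samples whose laws depend only on $R$, so it is exact. In the adaptive case, apply Theorem 3.2 to each copy, treating the other copies as part of the requester. ∎

## D Appendix: Input-Sparsity Time

*Proof of Theorem 4.1.* Take $\beta'=(\delta\eta/(nd\kappa))^C$, $c=C\eta^{-2}\log(d/\beta')$, $k=\lceil C\log(1/\beta')\rceil$ and $J=\lceil\log_2\kappa\rceil$.

**Construction.** The seed contains independent uniform variables $u_{ij}\in(0,1)$ and matrices $G^{(j)}\in\mathbb R^{d\times k}$ with $\mathcal N(0,1/k)$ entries. Start with $M^{(0)}=2^JI$. For $j=1,\dots,J$, take the Cholesky factorisation $M^{(j-1)}=DD^\top$ and set
$$Q=D^{-\top}G^{(j)},\qquad\pi_i=c\|Q^\top z_i\|^2,$$
$$M^{(j)}=2^{J-j}I+\sum_{i\in R:\ u_{ij}\le\pi_i}\frac{z_iz_i^\top}{\min\{1,\pi_i\}}.$$
Let $M_R=M^{(J)}$. Training evaluates this definition directly.

**Accuracy.** Put $B^{(j)}=Z_R^\top Z_R+2^{J-j}I$ and $l_i=z_i^\top(B^{(j)})^{-1}z_i$, so that $\sum_{i\in R}l_i\le d$. Inductively, $\frac12B^{(j)}\preceq M^{(j-1)}\preceq3B^{(j)}$. Concentration of Gaussian norms then gives
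$$c\,l_i/6\le\pi_i\le3c\,l_i.$$
The matrix Chernoff bound [20] states that independent, reweighted sampling with probabilities at least $\min\{1,C_0\eta^{-2}\log(d/\beta')l_i\}$, for an absolute constant $C_0$, approximates $B^{(j)}$ within $1\pm\eta$ with probability at least $1-\beta'$. This continues the induction.

Also, $\mathbb E\min\{1,a/u\}\le1/n+a\log n$ for uniform $u$. The scalar Chernoff bound therefore gives
$$\sum_{i\in R}\min\{1,4\pi_i/u_{ij}\}=O(cd\log n).\tag{7}$$
These statements hold for all stages and all $R_t$, except with probability $O(n^2J\beta')$.

**Number of changes.** If a record is sampled at no stage, induction on $j$ shows that deleting it changes no $M^{(j)}$. We rebuild only after the other deletions.

Let $b_t=z_{i_t}^\top(Z_{R_{t-1}}^\top Z_{R_{t-1}}+I)^{-1}z_{i_t}$. The record $i_t$ is sampled with probability at most $3cJb_t$, plus the failure probability above. Its deletion multiplies $\det(Z_R^\top Z_R+I)$ by $1-b_t$. Hence $\sum_tb_t\le d\log(1+\kappa)$, and the expected number of rebuilds is $\tilde O(d/\eta^2)$.

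**Rebuilding without a scan.** For each stage, keep a balanced binary tree on $[n]$. Node $v$ stores, in sparse form,
$$Y_v=\sum_{i\in v\cap R}u_{ij}^{-1/2}g_iz_i^\top,$$
where the $g_i\sim\mathcal N(0,I_k/k)$ are independent of each other and of the seed. Initialising the trees and subtracting all deleted rows takes time $\tilde O(\mathrm{nnz}(Z))$.

To find a stage's sample, descend into each node with $c\|Y_vQ\|_F^2\ge1/2$, and test the leaves reached directly.

The matrices $Q$ defined by the sets $R_t$ do not depend on the $g_i$. So, except with probability $O(n^2Jk\beta')$, every tested quantity is within a factor $2$ of $\sum_{i\in v\cap R}\pi_i/u_{ij}$. On this event the search finds every sampled row. Every node it enters has a sum of at least $1/4$, so (7) bounds the number entered at each depth.

A rebuild thus tests $\tilde O(d/\eta^2)$ nodes at cost $\tilde O(d)$ each. Forming and factorising the matrices costs $\tilde O(d^\omega/\eta^2)$. The failure events have total probability below $\delta$. Their worst-case cost is polynomial, so for large $C$ they contribute negligibly to the expectations. ∎

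*Proof of Corollary 4.2.* We use the computation-paths argument of [21]. The optimum $\mathrm{OPT}_t$ is non-increasing and lies in $[1,\kappa]$. After rescaling, Theorem 4.1 estimates it within $e^{\pm\eta}$.

Whenever the estimate falls below $e^{-3\eta}$ times its value at the last release, compute a new $e^\eta$-approximate solution by training with a fresh seed. Deletions only decrease the loss of a fixed model, so the current model is always $e^{6\eta}$-approximate. There are at most $H=\lceil1+\eta^{-1}\log\kappa\rceil$ releases.

Fix the requester's coins and these fresh seeds. The order is then determined by the release times, leaving at most $(n+1)^H$ possible orders. Run $N=O(H\log n+\log(1/\beta))$ independent estimators, each with failure probability $\beta/(3N(n+1)^H)$. Halt an estimator when it exceeds twice its expected time bound, and use any that is still running.

By a union bound, for every possible order all estimators are accurate and at least one survives, except with probability $2\beta/3$. Give each fresh training run failure probability $\beta/(3H)$, and rescale $\eta$. ∎

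## E Appendix: Side Information

*Proof of Theorem 4.3(a).* Put $a=\eta/13$, and let $k=\tilde O(m/\eta^2)$ be large enough for the embedding below. Append $k+d$ zero rows to $X$, which are never deleted. Let $K=XX^\top+I$. The top $d$ eigenvalues of $K$ restricted to $\{e_i:i\in U\}^\perp$ are those of $A_{S\setminus U}+I$.

Round the eigenvalues of $K$ down to powers of $e^a$. This gives $\tilde K=\sum_{j=0}^Je^{aj}Q_j$, where $J=O(a^{-1}\log\kappa)$ and the $Q_j$ are orthogonal projectors of ranks $n_j$. The padding ensures $n_0\ge k$.

**The summary.** A normalised sign matrix with $O(a^{-2}\log(1/p))$ rows and $O(\log(1/p))$-wise independent entries preserves the norm of a fixed vector within $1\pm a$, with probability at least $1-p$ [22]. Apply this, with adjusted constants, to nets of size $2^{O(m)}$ in all the spaces
$$\mathcal V_{j,U}=Q_j\operatorname{span}\{e_i:i\in U\}.$$
There are at most $(J+1)(n+1)^m$ such spaces. Hence some $k$-row matrix $\Pi$, described by a seed of $\tilde O(m)$ bits, preserves norms within $e^{\pm a}$ on all of them.

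Let $S_j=\Pi Q_j$ if $n_j\ge k$. Otherwise let $S_j$ give the coordinates of the projection onto $\operatorname{range}Q_j$ in an orthonormal basis.

For $j\ge1$ we have $Q_je_i=Q_j(X^+)^\top x_i$ and $\|Q_j(X^+)^\top\|\le a^{-1/2}$. Since $Q_0=I-\sum_{j\ge1}Q_j$, it follows that
$$S_je_i=D_jx_i\quad(j\ge1),\qquad S_0e_i=\Pi e_i+D_0x_i,$$
for matrices $D_j$ of size at most $k\times d$ with polynomially bounded entries. Store the seed, the ranks, and the $D_j$ to inverse-polynomial precision. This takes $\tilde O(md/\eta^3)$ bits.

**Decoding.** For $i\in U$, form $v_i=(S_je_i)_j$, padding block $j$ to length $n_j$. Return the top $d$ eigenvalues of $K'=\bigoplus_je^{aj}I_{n_j}$ restricted to $\{v_i:i\in U\}^\perp$.

To analyse this, extend the padded $S_j$ from $\mathcal V_{j,U}$ to a bijection $\operatorname{range}Q_j\to\mathbb R^{n_j}$. Do so by mapping the orthogonal complement isometrically onto the orthogonal complement of the image. The direct sum $T$ of these maps satisfies $Te_i=v_i$ for $i\in U$. Block by block,
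$$\|T^\top z\|=e^{\pm a}\|z\|,\qquad\|\tilde K^{1/2}T^\top z\|=e^{\pm a}\|K'^{1/2}z\|.$$

Rounding alters the columns of $T$ indexed by $U$. Choose the precision so that this change has norm at most $a/\sqrt{1+\kappa}$. Since $K'\succeq I$, both relations then hold with $3a$ in place of $a$.

So $T^\top$ maps $\{v_i\}^\perp$ bijectively onto $\{e_i\}^\perp$ and changes Rayleigh quotients by at most $e^{\pm12a}$. The Courant–Fischer theorem and $e^{-a}K\preceq\tilde K\preceq K$ complete the proof. ∎

*Proof of Theorem 4.3(b).* Let $M\in\{0,1\}^{m\times(d-m)}$, and write vectors as $(u,v)\in\mathbb R^{d-m}\times\mathbb R^m$. The rows of $X$ are the $d$ coordinate functionals and the $m$ functionals $(Mu)_i-v_i$.

To read $M_{ij}$, delete the row $u_j$ and the rows $v_{i'}$ for $i'\ne i$. These $m$ rows do not depend on $M$.

If $M_{ij}=0$, then $(e_j,Me_j)$ lies in the kernel of $X_R$. Suppose instead that $M_{ij}=1$ and $\|X_R(u,v)\|\le1$. Then $|u_{j'}|\le1$ for $j'\ne j$, and $|v_i|\le1$. The remaining rows give $|u_j|\le d$ and $\|v\|_\infty\le2d$. Thus $\lambda_{\min}(A_R)\ge1/(4d^3)$.

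After scaling $X$ by $4d^{3/2}$, the smallest eigenvalue of $A_R+I$ is either $1$ or at least $5$. The summary therefore solves the one-way index problem on $m(d-m)$ bits, which requires $\Omega(md)$ bits [23]. ∎

**Lemma E.1 (Approximate calibration).** Let $\varepsilon,\delta\in(0,1)$, and let $s(R)>0$ bound the distance between the noiseless outputs of unlearning and retraining. Suppose that each execution has a deterministic estimate $\hat s=e^{\pm\eta}s(R)$, where $\eta\le\min\{1/2,\ \varepsilon/(4\log(1/\delta))\}$. Then isotropic Gaussian noise of scale
$$c_{\varepsilon,\delta}\,\hat s\,e^{1+\xi},\qquad\xi\sim\mathrm{Laplace}(2\eta/\varepsilon),$$
gives $(2\varepsilon,2\delta)$-unlearning.

*Proof.* The densities of the two scales differ by a factor of at most $e^\varepsilon$. Each scale falls below $c_{\varepsilon,\delta}s(R)$ with probability at most $\Pr[\xi<\eta-1]\le\delta$. At any common scale above that threshold, the Gaussian mechanism makes the outputs $(\varepsilon,\delta)$-indistinguishable, as in the sufficiency theorem of [4]. Integrating over the scale proves the claim. ∎
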